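# Deciding Whether Privacy-preserving Nash Equilibrium Synthesis Can Avoid Stopping Is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probine, Kulkarni and Topcu compute Nash equilibria of two-player games on graphs while each player hides whether it strictly prefers an outcome $x$ to an outcome $y$. Their protocol returns an equilibrium, or reports that there is none, provided that no player stops to protect its secret. We ask how far this proviso can be removed in their model, where protocols are deterministic and privacy means that each player's replies fit both values of the secret. Deciding whether a game has a private protocol that never stops is NEXP-complete, even if the game's only cycle, self-loops aside, has two states. It follows, with no complexity assumption, that no polynomial-time private protocol avoids stopping on every game where stopping is avoidable. If the game has no cycles except self-loops, the problem is coNP-complete. In such games with at least 35 outcomes, one query to each player suffices whenever any number does. Full proofs are in the appendix.

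## I. Introduction

A player who helps to compute an equilibrium must say something about its preferences. Probine, Kulkarni and Topcu [1] control this disclosure by letting a player reply STOP when a truthful answer might reveal a secret. Reserved *dummy preorders* ensure that the refusal is itself consistent with both values of the secret. Their protocol is always private, but it produces an answer only on runs where nobody stops.

Some stopping is necessary. If player 1 simply chooses between $x$ and $y$, then announcing the equilibrium outcome $y$ shows that she does not strictly prefer $x$. A natural goal is therefore a protocol that stops only in games where every private protocol must sometimes stop. We show that no efficient protocol achieves this goal, whatever queries and messages it uses.

We keep the games, the deterministic protocols, the privacy definition and the secret $x\succ y$ of [1]. The results are as follows.

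- Deciding whether stopping can be avoided is NEXP-complete. A single cycle of two states suffices for hardness (Theorem 3).
- No polynomial-time protocol avoids stopping on all games where this is possible. No exponential-time protocol does so unless EXP = NEXP (Corollary 1).
- For games that have at least 35 outcomes and an equilibrium for all preferences, we characterize when stopping can be avoided. One query per player then suffices (Theorem 1).
- For acyclic games, the decision problem is coNP-complete (Theorem 2).

The NEXP-hardness comes from the duty to report that no equilibrium exists. Such a report needs alternative preferences that explain each player's replies and also admit no equilibrium. We build games in which there are exponentially many of these alternatives, but barely enough to go around.

### Related Work

**Equilibria with known preferences.** Equilibrium problems on graphs have been studied for many kinds of preferences given as input [2], [3], [4]. In the model of [1], known preferences allow synthesis in polynomial time. That paper evaluates stopping experimentally and proves no lower bound for it. We borrow its idea of dummy preorders and its two-state game without equilibria, which it adapts from [5]. One step of Theorem 2 uses an argument of Gurvich [6] and Le Roux [7].

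**Privacy and protocol design.** Kushilevitz [8] and Beaver [9] characterize privately computable functions by decomposing the function table. Kurri and Prabhakaran [10] extend this to hiding a function of the inputs. Those definitions prescribe which inputs must remain indistinguishable, so the decomposition can be found greedily. In [1], the designer chooses which inputs cover for one another, and our hardness comes from that choice. Grossman et al. [11] study what every transcript of a decision protocol must reveal.

Kupferman, Leshkowitz and Shamash Halevy [12] show that a similar privacy requirement leaves the complexity of LTL synthesis unchanged. Closer to our reduction is the NP-hardness of deterministic communication complexity [13], [14]. There, the input contains a full table and a communication budget. Here communication is unlimited, and both the table and the budget must arise from a small game.

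## II. Preliminaries

### A. Interaction Model

We work directly with the product of a game and a semi-automaton from [1].

**Definition 1.** A *game* is a finite directed graph with an initial state. Each state has an owner in $\{1,2\}$, a label in a finite set $Q$ of *outcomes*, and at least one successor. The owner of the current state either moves to a successor or *terminates*. The outcome is the label of the state where play terminates.

Every such graph arises in the model of [1] with polynomial overhead: encode labels in binary and let the semi-automaton store the last one. A *sink* is a state whose only successor is itself. A game is *acyclic* if it has no cycles except self-loops.

**Strategies.** Strategies are deterministic and may depend on the history. A strategy is *proper* if, on every play consistent with it, its player eventually terminates or moves only finitely often. As in [1], all strategies, including deviations, must be proper. A strategy pair $\sigma$ then has an outcome $\mathrm{out}(\sigma)$. Let $\mathrm{Dev}_i(\sigma)$ be the set of outcomes that player $i$ can obtain against the opponent's strategy in $\sigma$.

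### B. Preference Modeling

Player $i$ holds a preorder $E_i$ from the set $\mathcal P^Q$ of all preorders on $Q$. Its strict part is $\succ_i$, and $(E_1,E_2)$ is a *profile*. We say that $r$ *beats* $q$ if $r\succ q$, and we write $\uparrow q$ for the set of such $r$. For sets, $X\succ X'$ means that every element of $X$ beats every element of $X'$. An element is *maximal* in $X$ if nothing in $X$ beats it. When we define a preorder by listing strict relations, we mean their reflexive and transitive closure.

## III. Problem Formulation

**Nash equilibrium.** The preorder $E_i$ *accepts* $\sigma$ if no element of $\mathrm{Dev}_i(\sigma)$ beats $\mathrm{out}(\sigma)$. The pair $\sigma$ is a Nash equilibrium (NE) if both preorders accept it. One iteration of Algorithm 1 of [1] gives the following fact.

**Proposition 1** ([1], proofs of Theorems 1 and 2). Given a game, $q\in Q$ and $B_1,B_2\subseteq Q\setminus\{q\}$, one can decide in polynomial time whether some $\sigma$ has $\mathrm{out}(\sigma)=q$ and $\mathrm{Dev}_i(\sigma)\cap B_i=\emptyset$ for $i=1,2$.

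**Privacy.** Fix distinct outcomes $x,y$. A set of preorders is *mixed* if it contains one with $x\succ y$ and one with $x\not\succ y$. In a protocol, a mediator adaptively queries the players. Each reply is a function of the replying player's preorder and the queries so far. A run ends with a reply STOP, or with an answer determined by the transcript.

**Definition 2** ([1], Definition 6). A protocol is *privacy-preserving* if the following hold.

1. Every run without STOP returns an NE or correctly reports that none exists.
2. For each player, preorder $E$ and query sequence, the preorders that give the same replies as $E$ form a mixed set.

A protocol is *non-stopping* if no profile leads to STOP.

**Problem 1.** Given a game and outcomes $x,y$, decide whether a non-stopping privacy-preserving protocol exists.

We use the usual description of protocols by rectangles. A *protocol tree* is a finite tree of nonempty rectangles $R_1\times R_2$ with root $\mathcal P^Q\times\mathcal P^Q$. The children of an inner node partition one of its two sides. A *private tree* is a protocol tree in which every leaf has two mixed sides and one answer that is correct for all its profiles.

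**Lemma 1.** A non-stopping privacy-preserving protocol exists if and only if a private tree exists.

*Proof sketch:* The sides of a node are the sets of preorders consistent with the replies so far. □

## IV. Synthesis When Equilibria Always Exist

Call $\sigma$ *discreet* unless $\mathrm{out}(\sigma)=y$ and $x\in\mathrm{Dev}_1(\sigma)\cup\mathrm{Dev}_2(\sigma)$. An NE that is not discreet reveals a player's secret. When equilibria always exist, this is the only obstacle.

**Theorem 1.** Suppose $|Q|\ge35$ and every profile has an NE. The following are equivalent.

1. A non-stopping privacy-preserving protocol exists.
2. Every profile of linear orders has a discreet NE.
3. A non-stopping privacy-preserving protocol with one query per player exists.

*Proof sketch:* Players announce linear extensions of their preferences. There are enough partial orders to give every linear order two dummies of its own, which accept every discreet pair that it accepts. □

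**Remark 1.** In this protocol, a player with a linear order announces it in full. Definition 2 allows this because it asks only that both values of the secret remain possible. It offers no protection from a mediator who knows that preferences are linear.

**Theorem 2.** Problem 1 is coNP-complete for acyclic games.

*Proof sketch:* A profile that violates condition 2 certifies a negative instance. For hardness, we build a game that has such a profile exactly when a given formula is satisfiable. □

## V. Synthesis in Games with One Cycle

### A. A Game That Tests Formulas

Let $M$ be a finite set with a fixed element $p_0$, and put
$$Q=M\sqcup\{x,y,o,\bot,\alpha,\beta\},\qquad O=\{o,y,\beta\},\qquad M'=M\cup\{\beta\}.$$
For each $p\in M$, let $\Phi_p$ be a formula built with $\wedge$ and $\vee$ from atoms of two kinds:

- $r\succ_1p$, where $r\in M'\cup\{y\}$;
- $r\succ_2p$, where $r\in M\cup\{x\}$.

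We require $\beta\succ_1p$ to be a conjunct of $\Phi_p$. We also set $\Phi_x=(\beta\succ_1x)\wedge(y\succ_1x)$.

**Networks.** For $p\in M\cup\{x\}$, draw $\Phi_p$ as a directed series-parallel graph whose edges are atoms. Conjunctions are parallel and disjunctions are in series. Then $\Phi_p$ is false exactly when some path from source to target has only false atoms.

We turn this graph into a part $N_p$ of the game. Its vertices become player 2 states labeled $\bot$. Each edge $r\succ_ip$ is subdivided by three states labeled $\bot$, owned by players 1, 2, 1 in that order. The $i$th of them has an extra successor $t_{3-i,r}$, defined below. The source is the *entry* of $N_p$. The target leads to a sink labeled $p$.

The rest of the game $G(\Phi)$ is as follows. Player 2 owns all sinks.

| State | Owner | Label | Successors |
|---|---|---|---|
| $s$ (initial) | 2 | $o$ | $a$, $b$, a sink labeled $y$, a sink labeled $\beta$ |
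| $a$ | 1 | $\bot$ | $c_2$, the entry of each $N_p$ |
| $b$ | 1 | $o$ | $b'$ |
| $b'$ | 2 | $\bot$ | $c_1$ |
| $c_1$ | 1 | $p_0$ | $t_{1,r}$ for $r\in M$ |
| $c_2$ | 2 | $p_0$ | $t_{2,r}$ for $r\in M'$ |
| $t_{1,r}$, $r\in M\cup\{x\}$ | 1 | $r$ | $d_1$ |
| $t_{2,r}$, $r\in M'\cup\{y\}$ | 2 | $r$ | $d_1$ |
| $d_1$ | 1 | $\alpha$ | $d_2$ |
| $d_2$ | 2 | $\beta$ | $d_1$ |

Apart from self-loops, the only cycle is $d_1d_2$.

**Lemma 2.** A profile has no NE in $G(\Phi)$ if and only if all of the following hold. Every other profile has a discreet NE.

- **(N1)** $\bot\succ_2O$ and $\alpha\succ_2M\cup O$.
- **(N2)** $M'\succ_1\bot$ and $\beta\succ_1\alpha$.
- **(N3)** $o\succ_1\bot$ or $M\succ_2\bot$.
- **(N4)** For each $p\in M$, either $\bot\succ_2p$ or $\Phi_p$ holds.
- **(N5)** $\bot\succ_2x$, or $M'\succ_1x$, or $\Phi_x$ holds.

*Proof sketch:* Either player can outwait the other in the cycle. Under these conditions, the cycle is an attractive deviation in which no equilibrium can end. A true atom gives a profitable deviation from a path through $N_p$. □

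### B. Encoding Succinct Satisfiability

An instance of Succinct 3SAT is a circuit $C$ that maps each $j\in\{0,1\}^g$ to three literals $\lambda_{j,1},\lambda_{j,2},\lambda_{j,3}$ over variables with $g$-bit names. Deciding whether the formula $\varphi_C$ with these $2^g$ clauses is satisfiable is NEXP-complete under polynomial-time many-one reductions [15].

**Outcomes.** Let $k$ be an integer to be fixed below. Put $m=3k+|C|$, where $|C|$ counts inputs and gates. Let $\mathcal F$ be the set of Boolean functions on $\{0,1\}^k$ that depend on at most nine coordinates. The set $M$ consists of the following, listed in this order:

1. the *bit outcomes* $[j,\epsilon]$, for $1\le j\le m$ and $\epsilon\in\{0,1\}$;
2. one outcome $z$;
3. the *marks* $\ell=(f,\epsilon)\in\mathcal F\times\{0,1\}$.

Write $\bar\ell=(f,1-\epsilon)$. A set of marks is *consistent* if it contains no pair $\ell,\bar\ell$.

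Cut the list into consecutive *levels*. The first $g+1$ levels have two elements, and the others have one. Let $\mathrm{Up}(p)$ be the union of the levels before that of $p$. A preorder is *pinned* if
$$\alpha\succ M\succ\bot\succ O\quad\text{and}\quad\mathrm{Up}(p)\succ p\ \text{ for all }p\in M.$$
The pinned preorders with $x\not\succ y$ will be the scarce alternatives.

**Lemma 3.** The number of pinned preorders with $x\not\succ y$ is
$$\kappa=4^{g+1}\bigl(\gamma_1+\gamma_2(|M|+3)\bigr),$$
where $\gamma_1,\gamma_2$ are absolute positive integer constants.

*Proof sketch:* The only freedom lies within the two-element levels, within $O$, and in the position of $x$. □

Fix the least $k$ such that
$$2\kappa\le2^k\quad\text{and}\quad(|M|-1)!\ge2^{8|Q|}.\tag{1}$$
Since $6k\le|M|=O(k^9+|C|)$, we have $k=O(|C|)$.

**A family of sets.** Introduce new variables $u_{j,e}$, and replace clause $j$ of $\varphi_C$ by the four clauses
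$$\{u_{j,1},u_{j,2},u_{j,3}\},\qquad\{\neg u_{j,e},\lambda_{j,e}\}\quad(e=1,2,3).\tag{2}$$
This preserves satisfiability. Number the original variable $v$ by $4v$, and number $u_{j,e}$ by $4j+e$. Add unused variables to obtain exactly $\kappa$ variables. By (1), literals have $k$-bit names. Let $\mathcal S$ consist of the clauses (2) and the $\kappa$ pairs $\{v,\neg v\}$. For a nonempty set $S$ of literals, define the consistent set of marks
$$T(S)=\{(f,\epsilon):f\text{ equals }\epsilon\text{ on all of }S\}.$$

**Lemma 4.** The formula $\varphi_C$ is satisfiable if and only if there are consistent sets $U_1,\dots,U_\kappa$ of marks such that each $T(S)$, $S\in\mathcal S$, lies in some $U_i$.

*Proof sketch:* The union $T(S)\cup T(S')$ is consistent exactly when $S$ and $S'$ intersect. Each $U_i$ must serve one pair $\{v,\neg v\}$, and it selects a value for $v$. □

Read $w\in\{0,1\}^m$ as three literal names followed by values for the inputs and gates of $C$. Let $S(w)$ be the set of named literals. Call $w$ *valid* if its gate values are correct and $S(w)$ is either one of the $\kappa$ pairs or one of the clauses (2) for the recorded input. The valid strings describe exactly the members of $\mathcal S$.

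Put $T(w)=T(S(w))$ for valid $w$, and $T(w)=\emptyset$ otherwise. For each mark $\ell$, we can construct in polynomial time a formula in negation normal form for "$\ell\notin T(w)$". It only checks gates, compares strings and evaluates a function of nine bits.

**The formulas.** Take this formula and replace each test $w_j=\epsilon$ by the atom $[j,\epsilon]\succ_2\ell$. Let $\Psi_\ell$ be the disjunction of the result with
$$\textstyle\bigvee_j\bigl([j,0]\succ_2\ell\ \wedge\ [j,1]\succ_2\ell\bigr).$$
For $p\in M$, let $\Theta_p$ be the conjunction of these conditions on player 2:

- $x\succ_2p$ or $\mathrm{Up}(p)\succ_2p$ (omitted on the first level, where it is vacuous);
- if $p=z$, then $[j,0]\succ_2z$ or $[j,1]\succ_2z$, for every $j$;
- if $p$ is a mark, then $z\succ_2p$.

For $p$ not a mark, set $\Phi_p=(\beta\succ_1p)\wedge\Theta_p$. For a mark, set
$$\Phi_\ell=(\beta\succ_1\ell)\wedge\Theta_\ell\wedge\bigl(\bar\ell\succ_1\ell\ \vee\ y\succ_1\ell\ \vee\ \Psi_\ell\bigr).$$
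The game $G_C=G(\Phi)$ is computable from $C$ in polynomial time.

### C. Correctness of the Reduction

Define the *supply* of player 1, and the *low set* and *demand* of player 2, by
$$\begin{aligned}
A(E_1)&=\{\ell:\bar\ell\succ_1\ell\text{ or }y\succ_1\ell\},\\
Y(E_2)&=\{p\in M\cup\{x\}:\bot\succ_2p\},\\
D(E_2)&=\{\ell\notin Y(E_2):\Psi_\ell\text{ is false}\}.
\end{aligned}$$
We use three further terms.

- $E_1$ is *guarded* if $M'\succ_1x$ or $\Phi_x$ holds.
- $E_2$ is *admissible* if it satisfies (N1), and $\Theta_p$ for every $p\in M\setminus Y(E_2)$.
- $E_2$ is *normal* if $M\succ_2\bot$.

By Lemma 2, a profile has no NE in $G_C$ exactly when all of the following hold.

- **(a)** $E_2$ is admissible and $E_1$ satisfies (N2).
- **(b)** $E_2$ is normal or $o\succ_1\bot$.
- **(c)** $\beta\succ_1M\setminus Y(E_2)$.
- **(d)** $x\in Y(E_2)$ or $E_1$ is guarded.
- **(e)** $D(E_2)\subseteq A(E_1)$.

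**Proposition 2.** If $G_C$ has a private tree, then $\varphi_C$ is satisfiable.

*Proof sketch:* Fix a preorder of player 1 that supplies every mark. Each of its leaves that reports no NE uses up a pinned preorder of player 2, so there are at most $\kappa$ such leaves. Player 1's privacy forces the demands $T(w)$ in each leaf to be jointly consistent. □

**Proposition 3.** If $\varphi_C$ is satisfiable, then $G_C$ has a private tree.

*Proof sketch:* In the main case, player 2 names a set $U_i$ that contains his demand, and player 1 reveals her supply within $U_i$. Dummy preorders protect the runs that return an equilibrium. □

**Theorem 3.** Problem 1 is NEXP-complete. It remains NEXP-hard for games whose only cycle, apart from self-loops, has two states.

*Proof sketch:* A private tree can be guessed and checked in exponential time. Hardness follows from Propositions 2 and 3. □

A *scheme* consists of algorithms for the mediator and the players that take the instance as an additional input and form a privacy-preserving protocol on every instance. Its running time is the total time of a run. It is *optimal* if it is non-stopping on every positive instance of Problem 1.

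**Corollary 1.** No optimal scheme runs in polynomial time. No optimal scheme runs in time $2^{\mathrm{poly}}$ unless EXP = NEXP.

*Proof sketch:* A profile on which an optimal scheme stops certifies a negative instance. □

## VI. Conclusion

In the model of [1], stopping cannot be efficiently confined to the games that require it. One two-state cycle raises the complexity of recognizing when it is avoidable from coNP-complete to NEXP-complete.

The NEXP lower bound uses two features of that model. The protocol must report when no equilibrium exists, and replies are deterministic, so a preorder explains only one reply sequence per query sequence. We do not settle the complexity for randomized replies, or for protocols that may stop whenever there is no equilibrium.

## References

[1] C. Probine, A. Kulkarni, U. Topcu. Privacy-preserving Nash equilibrium synthesis with partially ordered temporal objectives. arXiv:2501.16307.

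[2] P. Bouyer, R. Brenguier, N. Markey, M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science* 11(2), 2015.

[3] A. N. Kulkarni, J. Fu, U. Topcu. Nash equilibrium in games on graphs with incomplete preferences. arXiv:2408.02860.

[4] V. Bruyère, E. Filiot, C. Grandmont, J.-F. Raskin. An automata-based approach to games with ω-automatic preferences. arXiv:2602.08549.

[5] P. Bouyer, N. Markey, D. Stan. Stochastic equilibria under imprecise deviations in terminal-reward concurrent games. arXiv:1609.04089.

[6] V. Gurvich. The solvability of positional games in pure strategies. *USSR Computational Mathematics and Mathematical Physics* 15(2), 1975.

[7] S. Le Roux. From winning strategy to Nash equilibrium. *Mathematical Logic Quarterly* 60(4–5), 2014.

[8] E. Kushilevitz. Privacy and communication complexity. *SIAM Journal on Discrete Mathematics* 5(2), 1992.

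[9] D. Beaver. Perfect privacy for two-party protocols. *DIMACS Workshop on Distributed Computing and Cryptography*, 1989.

[10] G. R. Kurri, V. M. Prabhakaran. Secure computation to hide functions of inputs. arXiv:2005.05111.

[11] O. Grossman, T. Grossman, M. Naor, J. Shulman. Inevitable knowledge in communication complexity and the LOCAL model. arXiv:2612.33714.

[12] O. Kupferman, O. Leshkowitz, N. Shamash Halevy. Synthesis with privacy against an observer. *Logical Methods in Computer Science* 21(3), 2025.

[13] S. Hirahara, R. Ilango, B. Loff. Communication complexity is NP-hard. arXiv:2507.10426.

[14] S. Gaspers, T. Z. He, S. Mackenzie. NP-hardness and additive inapproximability of deterministic communication complexity. arXiv:2508.05597.

[15] C. H. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71(3), 1986. See also C. H. Papadimitriou, *Computational Complexity*, 1994, Chapter 20.

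[16] J. Seiferas, M. Fischer, A. Meyer. Separating nondeterministic time complexity classes. *Journal of the ACM* 25(1), 1978.

## Appendix

**Proof of Lemma 1.** Given a protocol, take the partial transcripts that occur as nodes. The profiles that produce a partial transcript form a rectangle. Its $i$th side consists of the preorders that give player $i$'s recorded replies to the recorded queries, so it is mixed. The tree is finite because there are finitely many profiles and every run ends.

Conversely, take a private tree. Every side contains a side of a leaf and is therefore mixed. A query to player $i$ names a node that splits side $i$. The player maintains a set $R$, initially $\mathcal P^Q$. If the named node has $i$th side $R$, she announces the part containing her preorder and replaces $R$ by that part. Otherwise she sends a fixed blank message. After any query sequence, the preorders with the same replies are exactly those in $R$, which is mixed. The mediator follows the tree to a leaf. ∎

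## VII. Proofs for Games with Equilibria

**Proof of Theorem 1.** Clearly 3 implies 1. Assume 1, and take the leaf of a profile of linear orders. Its answer is an NE. Each side contains a preorder with $x\succ y$ that accepts this NE, so the NE is discreet. This gives 2.

Assume 2, and let $n=|Q|$. For a linear order $L$, list $Q\setminus\{x,y\}$ in decreasing order as $v_1,\dots,v_{n-2}$. Since $n\ge35$, we have $n(n-1)\le2^{\lfloor(n-2)/3\rfloor}$. We can therefore encode the positions of $x$ and $y$ in $L$ injectively by a set $I\subseteq\{1,\dots,\lfloor(n-2)/3\rfloor\}$.

Define $L^-$ from the chain $v_1\succ\dots\succ v_{n-2}$ by making $v_{3j-1}$ incomparable to its two neighbors for each $j\in I$. Leave $x$ and $y$ isolated. Only comparisons between consecutive elements were removed, so the relation is transitive. Let $L^+$ be $L^-$ with $x\succ y$ added.

Either dummy determines $L$. Indeed, the incomparability graph on $Q\setminus\{x,y\}$ has as components the selected triples and singletons. These components are linearly ordered, and the one comparison inside a triple identifies its first and last elements. This recovers the list and $I$.

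Let $L^-$ and $L^+$ announce $L$. Every other preorder announces a fixed linear extension of its strict part. The mediator returns a discreet NE for the announced orders. A preorder accepts every pair that one of its linear extensions accepts. This covers all preorders except the $L^+$, whose extra relation $x\succ y$ does not affect a discreet pair. Each message $L$ is sent by both $L^-$ and $L^+$, so the protocol is private. ∎

**Proof of Theorem 2.** Acyclic games always have an NE, by backward induction for linear extensions of the preferences. If $|Q|\ge35$, a negative instance is certified by a profile of linear orders without a discreet NE. Proposition 1 checks this: for each $q$, use $B_i=\uparrow q$ in $E_i$, adding $x$ when $q=y$. If $|Q|<35$, there are only constantly many protocol trees without trivial splits. Each can be checked in polynomial time as in the proof of Theorem 3.

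For hardness, let $\varphi$ be a CNF formula with nonempty clauses and at least 16 variables. The outcomes are the literals and $\mathsf t,\mathsf f,x,y$. The game is as follows.

- The root belongs to player 1 and has label $\mathsf f$. Its successors belong to player 2 and have label $\mathsf t$. They are one state per variable and a state $\theta$.
- The state of variable $v$ leads to sinks labeled $v$ and $\neg v$.
- The state $\theta$ leads to one state per clause and to a state $\xi$.
- A clause state belongs to player 1, has label $\mathsf f$, and leads to the sinks of its literals.
- The state $\xi$ belongs to player 1, has label $x$, and leads to a sink labeled $y$.

Suppose $\varphi$ is satisfiable. Let $T$ consist of $\mathsf t$ and the true literals of a satisfying assignment. Player 1 can force an outcome in $T\cup\{y\}$ by moving to $\theta$. Player 2 can force an outcome outside $T$ by choosing false literals and $\xi$. Choose linear orders in which each player ranks the set just described above its complement. Every NE then has outcome $y$. Its play passes through $\xi$, so it is not discreet.

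Suppose $\varphi$ is unsatisfiable. Say that a player *secures* a set if it can force an outcome in that set while preventing a visit to $\xi$. For every $T\subseteq Q$, player 1 secures $T$ or player 2 secures $Q\setminus T$. To see this, use the first case that applies.

- If $\mathsf f\in T$, player 1 terminates at the root.
- If $\mathsf t\notin T$, player 2 terminates at his first move.
- If $T$ contains both literals of a variable, player 1 moves to that variable.
- Otherwise some clause is disjoint from $T$. Player 2 chooses this clause at $\theta$, and a literal outside $T$ at each variable.

Now fix linear orders and argue as in [6], [7]. Give outcome $r$ the weight $2^{|\uparrow r|}$, computed in $E_1$. Let $X$ have least total weight among the sets that player 1 secures, and let $q$ be player 2's favorite in $X$. The set $T=(X\setminus\{q\})\cup\{r:r\succ_1q\}$ is lighter than $X$, so player 2 secures $Q\setminus T$.

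The strategies securing $X$ and $Q\setminus T$ have outcome $q$, with $\mathrm{Dev}_2\subseteq X$ and $\mathrm{Dev}_1\cap T=\emptyset$. They form an NE whose play avoids $\xi$, so it is discreet. By Theorem 1, the instance is positive exactly when $\varphi$ is unsatisfiable. ∎

## VIII. Hardness Proofs

### A. Proof of Lemma 2

Call $\beta$ the *prize* of player 1 and $\alpha$ the prize of player 2. Once play is in the cycle, either player can obtain its prize by continuing until the opponent terminates. This happens because the opponent's strategy is proper. The resulting play is finite, so a proper deviation realizes it: follow that play, and terminate on all other histories.

Consequently, the owner of $c_i$ or $t_{i,r}$ can obtain its prize from there. From $t_{i,r}$, the other player can obtain $r$ or its own prize. From $c_2$, player 1 can obtain an outcome in $M'$. From $c_1$, player 2 can obtain an outcome in $M\cup\{\alpha\}$.

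**The conditions exclude every NE.** Assume (N1)–(N5), and consider the state where the play of a strategy pair terminates.

1. *At $d_1$.* Player 1 can obtain $\beta\succ_1\alpha$.
2. *At $d_2$, $c_2$ or $t_{2,r}$.* The outcome lies in $M\cup O$, and player 2 can obtain $\alpha$.
3. *At $s$, $b$ or a sink adjacent to $s$.* The outcome lies in $O$. Player 2 moves from $s$ to $a$ and obtains $\bot$ or $\alpha$.
4. *At $a$ or a network state labeled $\bot$.* Player 1 moves from $a$ to $c_2$ and obtains an outcome in $M'$.
5. *At $b'$.* By (N3), player 1 gains by terminating at $b$, or player 2 gains by moving to $c_1$.
6. *At $c_1$, $t_{1,p}$ or the sink of $N_p$.* The outcome is some $p\in M\cup\{x\}$. The play has visited a player 2 state labeled $\bot$, so he gains if $\bot\succ_2p$. If $p=x$, the play has visited $a$, so player 1 gains if $M'\succ_1x$. Otherwise $\Phi_p$ holds. Then $\beta\succ_1p$, so player 1 gains if the play ends at $c_1$ or $t_{1,p}$. A play ending at the sink has crossed a true atom $r\succ_ip$. Player $i$ moves to $t_{3-i,r}$ and obtains $r$ or its prize. The prize also beats $p$: for $i=2$ we have $p\in M$, and (N1) applies.

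**A failed condition gives a discreet NE.** In each case below we specify a play and at most one extra move. At every other state, the owner terminates. These strategies are proper because they terminate in the cycle and at sinks. Put $W=M\cup O\cup\{\alpha\}$, and use the first case that applies.

**(i)** *Some $r\in O$ is $\succ_2$-maximal in $O\cup\{\bot\}$.* Player 2 takes $r$ at $s$ or at the adjacent sink. Here $\mathrm{Dev}_1=\{r\}$ and $\mathrm{Dev}_2=O\cup\{\bot\}$. In all later cases, $\bot\succ_2O$.

**(ii)** *Some $r\in O$ is $\succ_2$-maximal in $W$.* Use the same play, with the extra move $a\to c_2$. Here $\mathrm{Dev}_1=\{r\}$ and $\mathrm{Dev}_2\subseteq W$.

**(iii)** *Some $r\in M'$ has $r\not\succ_1\bot$.* Use the play $s\,a$, with the extra move $c_2\to t_{2,r}$. Here $\mathrm{Dev}_1=\{\bot,r\}$ and $\mathrm{Dev}_2=O\cup\{\bot\}$. In all later cases, $M'\succ_1\bot$.

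**(iv)** *Some $r\in M$ is $\succ_2$-maximal in $W$.* Use the play $s\,a\,c_2\,t_{2,r}$. Here $\mathrm{Dev}_1=\{\bot,r\}$ and $\mathrm{Dev}_2\subseteq W$. In all later cases, $\alpha$ is the only maximal element of $W$, so (N1) holds.

**(v)** *$\beta\not\succ_1\alpha$.* Use the play $s\,a\,c_2\,t_{2,\beta}\,d_1$. Here $\mathrm{Dev}_1=\{\bot,\alpha,\beta\}$ and $\mathrm{Dev}_2\subseteq W$. We have $\bot\not\succ_1\alpha$ because $\beta\succ_1\bot$. In all later cases, (N2) holds.

**(vi)** *(N3) fails.* Choose $r\in M$ with $r\not\succ_2\bot$. Use the play $s\,b\,b'$, with the extra move $c_1\to t_{1,r}$. Here $\mathrm{Dev}_1=\{o,\bot\}$ and $\mathrm{Dev}_2=O\cup\{\bot,r\}$.

**(vii)** *(N4) or (N5) fails at $p\in M\cup\{x\}$.* Choose $r\in M'$ with $r\not\succ_1p$, taking $r=p$ if $p\in M$. The play goes through $s$, $a$ and a path of false atoms in $N_p$ to its sink. The extra move is $c_2\to t_{2,r}$.

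Ownership alternates in the networks, so a player who takes another network edge receives $\bot$ at once. Apart from $p$ and the outcomes named in its own false atoms, player 1 can obtain only $r$ and $\bot$, and player 2 only $O\cup\{\bot\}$. None of these beats $p$, because $r\not\succ_1p$, $r\succ_1\bot$, $\bot\not\succ_2p$ and $\bot\succ_2O$.

Each case gives an NE. The outcome $y$ occurs only in (i) and (ii), where neither player can obtain $x$. Hence all these equilibria are discreet. ∎

### B. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $Z=M\cup\{\alpha,\bot\}$. Every element of $Z$ beats $y$, so $x\not\succ y$ excludes $x\succeq r$ for $r\in Z$. The preorder is therefore specified by three choices:

- one of four relations on each two-element level;
- a preorder on $O\cup\{x\}$ with $x\not\succ y$;
- the upward-closed subset of $Z$ that beats $x$.

If some element of $O$ is weakly preferred to $x$, the last set must be $Z$. Otherwise any upward-closed set is allowed. Let $\gamma_1$ and $\gamma_2$ count the preorders on $O\cup\{x\}$ of these two kinds.

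Treat $\alpha$ and $\bot$ as one-element levels. A nonempty upward-closed subset of $Z$ is specified by the last level it meets and a nonempty upward-closed subset of that level. A one-element level has one such subset. A two-element level has $2,2,1,3$ of them under its four relations, which average to two. The average number of upward-closed subsets of $Z$ is thus $1+|Z|=|M|+3$. ∎

**Proof of Lemma 4.** Given a satisfying assignment of the clauses (2), take the sets $T(\{\lambda\})$ for its $\kappa$ true literals $\lambda$. Every $S\in\mathcal S$ contains such a literal, and then $T(S)\subseteq T(\{\lambda\})$.

Conversely, assign each $S\in\mathcal S$ to some $U_i\supseteq T(S)$. Suppose $S$ and $S'$ are disjoint. Choose a distinguishing coordinate for each of the at most nine pairs in $S\times S'$. Some function of these coordinates is $0$ on $S$ and $1$ on $S'$, so $T(S)\cup T(S')$ is inconsistent. Hence sets assigned to the same $U_i$ intersect.

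The $\kappa$ pairs $\{v,\neg v\}$ are disjoint, so each $U_i$ receives exactly one. Every clause assigned with $\{v,\neg v\}$ contains $v$ or $\neg v$. By inspection of (2), a clause containing $v$ is disjoint from every clause containing $\neg v$. One value of $v$ therefore satisfies all the clauses assigned with its pair. These values form a satisfying assignment. ∎

### C. Proof of Proposition 2

We first record two facts.

**Lemma 5.** Let $E_2$ be a preorder of player 2.

1. If $E_2$ is pinned, then it is admissible and normal, with empty demand. If $E_2$ is admissible and normal, and $x$ beats no element of $M$, then it is pinned.
2. If $E_2$ is admissible and $D(E_2)\ne\emptyset$, then the bit outcomes that beat $z$ are $\{[j,w_j]\}_j$ for some string $w$. Exactly these bit outcomes beat each $\ell\in D(E_2)$, and $D(E_2)\subseteq T(w)$.

*Proof.* In a pinned preorder, all bit outcomes beat $z$, and $z$ beats every mark. So all $\Theta_p$ and $\Psi_\ell$ hold, as do (N1) and normality. For the second claim, normality gives $Y(E_2)\cap M=\emptyset$. Thus every $\Theta_p$ holds, which forces $\mathrm{Up}(p)\succ_2p$.

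For part 2, let $\ell\in D(E_2)$. Then $\Theta_\ell$ gives $z\succ_2\ell$, so $z\notin Y(E_2)$ and $\Theta_z$ holds. For each $j$, at least one of $[j,0],[j,1]$ beats $z$, and hence $\ell$. Since $\Psi_\ell$ is false, at most one beats $\ell$. The same bit outcomes therefore beat $z$ and $\ell$, and they spell a string $w$. Falsity of $\Psi_\ell$ now gives $\ell\in T(w)$. ∎

Define a preorder $E_1^*$, and a preorder $E_2^w$ for each valid $w$, by
$$\begin{aligned}
E_1^*:&\quad\beta\succ y\succ M\cup\{x,\alpha\}\succ\bot\succ o,\\
E_2^w:&\quad\alpha\succ x\succ\{[j,w_j]\}_j\succ z\succ(\text{the rest of }M)\succ\bot\succ O.
\end{aligned}$$
The preorder $E_1^*$ is guarded and supplies every mark. The preorder $E_2^w$ is admissible and normal, with empty low set and demand $T(w)$. Conditions (a)–(e) hold, so $(E_1^*,E_2^w)$ has no NE.

Fix a private tree, and let $\mathcal L$ be the set of leaves that contain one of these profiles. No profile in such a leaf has an NE.

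*There are at most $\kappa$ leaves in $\mathcal L$.* The second side of each contains some $E_2$ with $x\not\succ_2y$. Conditions (a) and (b) for $(E_1^*,E_2)$ show that $E_2$ is admissible and normal. Then $M\succ_2\bot\succ_2y$, so $x$ beats no element of $M$. By Lemma 5, $E_2$ is pinned. The leaves are disjoint and their first sides all contain $E_1^*$, so their second sides are disjoint. Lemma 3 gives $|\mathcal L|\le\kappa$.

*Each leaf gives one consistent set.* The first side of a leaf in $\mathcal L$ contains some $E_1$ with $x\succ_1y$. The second side contains some $E_2^w$, so $E_1$ is guarded by (d). As $y\not\succ_1x$, we get $M'\succ_1x\succ_1y$. Thus $y$ beats no mark, and $A(E_1)$ is consistent. By (e), it contains $T(w)$ for every $E_2^w$ in this leaf.

At most $\kappa$ consistent sets therefore cover all the sets $T(S)$ as required in Lemma 4. So $\varphi_C$ is satisfiable. ∎

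### D. Proof of Proposition 3

We first decide whether an NE exists, keeping both sides mixed whenever none does. We then add dummies to handle the remaining leaves.

**Preparation.** Take $U_1,\dots,U_\kappa$ from Lemma 4. By Lemma 5, the demand of every admissible preorder lies in some $U_i$, and so is consistent. Give each admissible normal $E_2$ an *index* $i$ with $D(E_2)\subseteq U_i$.

We arrange that every index is given to two preorders with empty demand and opposite values of the secret. For $x\not\succ y$, use the $\kappa$ preorders of Lemma 3. For $x\succ y$, there are $(2m)!\ge2^k\ge\kappa$ suitable preorders of the form
$$\alpha\succ x\succ(\text{bit outcomes in any linear order})\succ z\succ(\text{marks})\succ\bot\succ O.$$

For a consistent set $A$ of marks, let $F_A^-$ be the preorder with
$$\beta\succ Q\setminus\{\beta\},\qquad M\succ\{x,y,\bot\},\qquad o\succ\bot,\qquad\bar\ell\succ\ell\ \ (\ell\in A).$$
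Let $F_A^+$ also have $x\succ y$. Both are guarded and have supply $A$. Neither has an NE with any admissible $E_2$ whose demand lies in $A$.

**Deciding existence.** Player 2 first says whether $E_2$ is admissible. If it is not, an NE exists. Otherwise he says whether it is normal. A leaf is *negative* if its verdict is that no NE exists.

*Case 1: $E_2$ is not normal.* Player 2 sends $Y=Y(E_2)$ and $D=D(E_2)$. Player 1 evaluates (a)–(e) and announces the verdict. The first side of the negative leaf contains $F_D^-$ and $F_D^+$.

For the second side, form $E_2^-$ as follows. Keep only the strict relations $r\succ_2p$ with $r\in M\cup\{x,\bot\}$ and $p\in M\cup\{x\}$. Then add $\alpha\succ Q\setminus\{\alpha\}$ and $\bot\succ O$. Form $E_2^+$ by also adding $M\cup\{x\}\succ O$. Both relations are transitive. They preserve $Y$ and the values of all player 2 atoms, so they are admissible with demand $D$. Neither is normal, and only $E_2^+$ has $x\succ y$. Hence the second side is mixed.

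If $E_2$ is normal, player 1 says whether both (N2) and $\beta\succ_1M$ hold. If not, an NE exists. Otherwise (a)–(c) hold, and she says whether $E_1$ is guarded.

*Case 2: $E_1$ is not guarded.* Player 2 says whether $\bot\succ_2x$. If not, (d) fails and an NE exists. If so, $x$ beats no element of $M$. Lemma 5 then gives an empty demand, and no NE exists.

The first side of this negative leaf contains the preorder $\beta\succ M\cup\{\alpha\}\succ\bot$, both with and without $x\succ y$. The second side contains pinned preorders with $\bot\succ x\succ y$ and with $y\succ x$.

*Case 3: $E_1$ is guarded.* Player 2 sends his index $i$. Player 1 sends $A'=A(E_1)\cap U_i$. Player 2 says whether $D(E_2)\subseteq A'$, which decides (e). The first side of the negative leaf contains $F_{A'}^-$ and $F_{A'}^+$. The second side contains the two chosen preorders of index $i$ with empty demand.

Thus every negative leaf has two mixed sides.

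**Summaries.** The *summary* of $E_1$ consists of $\uparrow\bot$, $\uparrow x$, the set of outcomes that $\beta$ beats, and $A(E_1)$. The summary of $E_2$ consists of:

- the sets of maximal elements of $O\cup\{\bot\}$ and of $W$;
- the sets $\uparrow\bot$, $Y(E_2)$ and $D(E_2)$, and the index if there is one;
- some $p\in M\setminus Y(E_2)$ with $\Theta_p$ false, together with $\uparrow p$, or the set $\uparrow z$ if there is no such $p$.

Each player has at most $2^{8|Q|}$ summaries. Every message above depends only on the sender's summary and the earlier messages.

When an NE exists, the two summaries determine a discreet pair that is an NE for all profiles with those summaries. Cases (i)–(vi) in the proof of Lemma 2 can be read from them directly. Case (vii) needs a path of false atoms. If the second summary names a false $\Theta_p$, then $\uparrow p$ gives the path. Otherwise $E_2$ is admissible, and one of (c), (d), (e) fails. For (c) and (d), the first summary gives a false conjunct and a suitable $r$. For (e), take $\ell\in D(E_2)\setminus A(E_1)$. The atoms $\bar\ell\succ_1\ell$ and $y\succ_1\ell$ are false, and $\uparrow z$ determines the atoms of $\Psi_\ell$ by Lemma 5.

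**Dummies.** A linear order on $M$ gives two *twin* preorders on $Q$. In one, all other outcomes are isolated. The other also has $x\succ y$. Their *head* is the top element of $M$. For either player, both twins accept every discreet pair whose outcome is their head or lies outside $M$.

Each head has $(|M|-1)!$ twin pairs. By (1), for each player we can reserve a separate twin pair for every combination of a summary and a head. The reserved preorders are the *dummies*, and each behaves as if it had its assigned summary. All other preorders use their own summaries. Twins violate both (N1) and (N2), so no preorder in an original negative leaf has become a dummy.

**The full protocol.** Run the decision procedure above. If the verdict is that an NE exists, both players send their summaries, and the mediator computes the discreet pair $\sigma$. Let $q=\mathrm{out}(\sigma)$ if this lies in $M$, and $q=p_0$ otherwise. Call a dummy *unfit* if the verdict was negative or its head differs from $q$. The protocol ends as follows.

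1. Player 1 says whether she holds an unfit dummy. If she does, player 2 sends his summary. The mediator returns pair (i) from the proof of Lemma 2 if that summary permits, and otherwise pair (iii) with $r=\beta$. Every non-dummy of player 2 with that summary accepts the returned pair. All dummies accept it because it is discreet and its outcome lies outside $M$.
2. Otherwise player 2 says whether he holds an unfit dummy. If he does, the mediator returns the pair in which both players always terminate. Its outcome is $o$ and $\mathrm{Dev}_1=\{o\}$, so both players accept it.
3. Otherwise the mediator returns $\sigma$ or reports that no NE exists, according to the verdict. In the first case, the remaining dummies accept $\sigma$. In the second, no dummies remain.

Every answer is therefore correct. It remains to check that the sides of each leaf are mixed. Twins always send the same messages, so a side consisting of unfit dummies is mixed. In step 1, the second side contains the twins assigned to the announced summary. Every other side has lost only its unfit dummies. After a positive verdict, it retains a twin pair with head $q$. After a negative verdict, it is a side of an original negative leaf, which is mixed. ∎

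### E. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Hardness follows from Lemma 1, Propositions 2 and 3, and the NEXP-hardness of Succinct 3SAT.

For membership, guess a protocol tree in which every inner node has at least two children. It has at most $|\mathcal P^Q|^2\le4^{|Q|^2}$ leaves. For each leaf $R_1\times R_2$, check that both sides are mixed. Then check that either no profile in it has an NE or all its profiles share one.

Proposition 1 decides the first condition one profile at a time. For the second, apply it to each $q$, with $B_i$ the union of the sets $\uparrow q$ over all preorders in $R_i$. The whole check takes exponential time. ∎

**Proof of Corollary 1.** An optimal scheme stops on some profile exactly when the instance is negative. A profile has a description of $2|Q|^2$ bits. If the scheme runs in exponential time, trying all profiles places Problem 1 in EXP, so EXP = NEXP.

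If the scheme runs in polynomial time, Problem 1 lies in coNP. Then NP ⊆ NEXP ⊆ coNP, which gives NP = coNP = NEXP. This contradicts NP ≠ NEXP, a consequence of the nondeterministic time hierarchy theorem [16]. ∎
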